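# When Depth Replaces Kernel Size: Inductive Bias of Deep Linear Convolutional Networks with Bounded Weight Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the $\ell_2$ norm of the weights of a linear convolutional network with full-size kernels favors predictors with a sparse spectrum. We determine when a deep stack of small kernels has this bias. We measure it by the number of Gaussian samples from which the minimum-norm interpolant learns a sum of $s$ random sinusoids in dimension $D$.

(a) For unstrided networks with bounded kernel size, of any depth, width and kernel shapes, this number is bounded above and below in terms of the *threshold rank* of a Cayley graph that records the wiring. Ordinary stacks need $\Theta(D)$ samples at every depth, and dyadic dilations need nearly as many.

(b) Two-tap kernels with random dilations need only $O(s)$ samples, at a depth that is optimal up to a factor $\log^2 s$.

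(c) For wide undilated networks and fixed $s$, the best choice of strides needs $\exp(\Theta(\sqrt{\log D}))$ samples. A narrow strided network needs only $O(\log D)$.

## 1 Introduction

An overparametrized network can fit its training data in many ways, and weight decay selects a fit with small weights. In function space, this amounts to minimizing the *induced regularizer*
$$\mathcal R(f)=\min\{\|\theta\|^2:\ \Phi(\theta;\cdot)=f\},$$
which depends on the architecture $\Phi$ even when the class of realizable functions does not.

For linear convolutional networks with kernels as large as the input, Gunasekar et al. (2018) showed that $\mathcal R$ is a sparsity penalty on the Fourier coefficients of the predictor. Jagadeesan, Razenshteyn and Gunasekar (2022) analyzed one convolutional layer of arbitrary kernel size. With one input channel, their regularizer is independent of the width, and for small kernels it is close to the Euclidean norm. The sparsity bias is thus lost at the kernel sizes used in practice. They left multiple layers and pooling open.

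Practical networks compensate for small kernels by stacking many layers, dilating them, or downsampling between them (Simonyan and Zisserman, 2015; van den Oord et al., 2016). Each device can make the receptive field cover the input. We ask: *which of them restore the inductive bias of a large kernel?*

### 1.1 Our contribution

Let $N^*$ be the number of samples from which the minimum-norm interpolant learns a sum of $s$ random sinusoids (Definition 1). The *wiring graph* of a network joins two positions when they lie under a common kernel, with all layers weighted equally. Let $\operatorname{rk}(\delta)$ count the eigenvalues of its random walk that have modulus at least $\delta$.

**Theorem 1 (Informal).** *For unstrided networks with bounded kernel size, $N^*$ lies between two values of $\operatorname{rk}(\cdot)$, up to a logarithmic factor, at thresholds that do not depend on dimension, depth or width. In particular, $N^*$ is bounded in the dimension for every $s$ and every accuracy if and only if $\operatorname{rk}(\delta)$ is bounded for every $\delta>0$.*

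So depth replaces kernel size to the extent that the wiring graph expands. A large receptive field is not enough. For bounded kernel size, a large fixed $s$ and a small fixed error $\varepsilon$, we obtain the following.

| Architecture | $N^*$ |
|---|---|
| No dilation or stride, any depth and width | $\Theta(D)$ |
| Dilations $1,2,4,\dots,D/2$, repeated any number of times | at least $D^{1-O(s^{-1/2}+\varepsilon)}$ |
| Best choice of strides, wide layers | $\exp(\Theta(\sqrt{\log D}))$ |
| Random dilations, depth $O(s\log^2 s\log D)$ | $O(s)$ |

**Proof technique.** We compare the cost of approximating the target with the cost of memorizing the sample. Both depend on which sets of frequencies the layers can amplify together. Riesz products amplify the target frequencies, and they also amplify the large eigenspaces of the wiring graph. A second-moment argument limits the size of any amplified set.

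**Extension to strided networks.** A wide strided network can memorize using only a short window of consecutive scales, while a sinusoid incurs a cost at a constant fraction of all scales. Balancing the two costs gives the exponent $\sqrt{\log D}$. For the dyadic pyramid we also find the constant in the exponent.

### 1.2 Related Work

The closest works are the two discussed above and Dai et al. (2021), who study representation costs of linear networks, including convolutional networks with restricted filter width. Wen and Jacot (2024) study the large-depth cost of ReLU networks with full-size filters, pooling and downsampling. Jacot (2023) showed for fully connected ReLU networks that great depth can make a spurious low-rank interpolant cheaper than the target. Our lower bounds use a comparison of this kind.

Du et al. (2018) and Wang and Wu (2023) prove sample bounds for convolutional networks that exploit a small number of parameters. Our main results allow unlimited width. To our knowledge, neither the connection to expansion nor the rate $\exp(\Theta(\sqrt{\log D}))$ has appeared before.

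Several tools are borrowed. Riesz products are a classical way to study large spectra (see Chang, 2002), and inequality (5) below is the argument behind the Johnson bound of coding theory. The term threshold rank is from Arora et al. (2010). Random dilations also separate frequencies in sparse Fourier algorithms (Gilbert et al., 2002). For the pyramid we use tensor trains (Oseledets, 2011) and the low tensor-train rank of sinusoids (Khoromskij, 2011).

### 1.3 Notation

Positions and frequencies lie in $G=\mathbb Z_q$ (signals) or $G=\mathbb Z_q^2$ (images), and $D=|G|$ exceeds a large absolute constant. Put
$$\langle\omega,t\rangle=2\pi\,\omega\cdot t/q,\qquad \chi_\omega(t)=e^{i\langle\omega,t\rangle},\qquad \hat w(\omega)=D^{-1/2}\sum_t w[t]\chi_\omega(t).$$
The *spectrum* of $w$ is the support of $\hat w$. If $A=-A$, the real vectors with spectrum in $A$ form a space of dimension $|A|$. We write $\operatorname{avg}_A$ for the average over $\omega\in A$, and $\nu_A(h)=\operatorname{avg}_A\chi_\omega(h)$.

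The norm $\|\cdot\|$ is the Euclidean norm of all entries. The Gaussian width of a set is $\operatorname{gw}(\mathcal T)=\mathbb E\sup_{z\in\mathcal T}|g^\top z|$ with $g$ standard Gaussian. The symbol $\lesssim$ hides an absolute constant, except in Section 3 and its proofs, where the constant may depend on the kernel size bound $K$.

### 1.4 Deep linear convolutional network

The input $x_0\in\mathbb R^G$ has $C_0=1$ channel. Layer $\ell\in\{1,\dots,L\}$ has $C_\ell\ge1$ channels and a set of *taps* $T_\ell\subseteq G$ with $2\le|T_\ell|\le K$. For example, a kernel with dilation $d$ has taps $\{0,d,\dots,(K-1)d\}$. With weights $U_\ell[a]\in\mathbb R^{C_\ell\times C_{\ell-1}}$ and a fully connected output layer $V$, the network computes
$$x_\ell[t]=\sum_{a\in T_\ell}U_\ell[a]\,x_{\ell-1}[t+a],\qquad \Phi(x_0)=\sum_tV[t]^\top x_L[t]=w^\top x_0 .$$

**Fourier representation.** Let $\hat U_\ell(\omega)=\sum_aU_\ell[a]\chi_\omega(a)$, without normalization. Feeding $\chi_\omega$ to the network gives
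$$\hat w(\omega)=\hat V(\omega)^\top\hat U_L(\omega)\cdots\hat U_1(\omega).\tag{1}$$

## 2 Induced regularizer and sample complexity

Rescaling the layers and applying the AM–GM inequality gives
$$\mathcal R(w)=(L+1)\rho(w)^{1/(L+1)},\qquad \rho(w)=\min\ \|V\|^2\prod_\ell\|U_\ell\|^2,$$
where the minimum is over weights that realize $w$. We work with $\rho$, which satisfies $\rho(cw)=c^2\rho(w)$. The lemmas of this section are proved in Appendix B.

**Lemma 2.** *(a) For $w\ne0$, take optimal weights scaled so that every $\|U_\ell\|=1$. Put $P_\ell=\|\hat U_\ell\|^2$, and call $Q=\prod_\ell P_\ell$ a* profile *of $w$. Then*
$$|\hat w(\omega)|^2\le Q(\omega)\|\hat V(\omega)\|^2,\qquad \sum_\omega\|\hat V(\omega)\|^2=\rho(w).$$

*(b) Let $h_\ell$ be a difference of two distinct taps of layer $\ell$, and let $|\alpha_\ell|\le1$. If the* Riesz product *$\prod_\ell(1+\alpha_\ell\cos\langle\omega,h_\ell\rangle)$ is at least $b>0$ on the spectrum of $w$, then $\rho(w)\le\|w\|^2/b$.*

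**Definition 1 (Sample complexity).** Let $1\le s\le\sqrt D$ and $0<\varepsilon\le1/10$. Choose $s$ distinct pairs $\{\omega,-\omega\}$ with $2\omega\neq0$ uniformly at random, and let $\Omega$ be their union. The target $w^*$ is a real unit vector with $|\hat w^*|^2=1/(2s)$ on $\Omega$ and uniform phases. The data are an independent standard Gaussian matrix $X\in\mathbb R^{N\times D}$ and $y=Xw^*$. Then $N^*(s,\varepsilon)$ is the least $N\ge1$ for which, with probability at least $0.99$, an interpolating network exists and every one of minimum weight norm has $\|w-w^*\|\le\varepsilon$.

The quantity $\|w-w^*\|^2$ is the test error. We will use two facts about the target.

* **(T1)** If $\|w-w^*\|\le\varepsilon$, then $\Omega'=\{\omega\in\Omega:|\hat w(\omega)|^2\ge1/(8s)\}$ omits at most a fraction $4\varepsilon^2\le0.04$ of $\Omega$. Indeed, each omitted frequency contributes at least $1/(8s)$ to the squared error.
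* **(T2)** List $\Omega$ as $\pm\omega_1,\dots,\pm\omega_s$, with random order and signs. The difference of two distinct entries takes any given value with probability at most $5/D$. This holds because $\omega\mapsto2\omega$ is at most four-to-one, and $\omega_j$ given $\omega_i$ is uniform on at least $D-6$ values.

The next two lemmas turn costs into sample bounds. They also apply to the strided networks of Section 4.

**Lemma 3 (Memorization).** *Suppose $\rho(z)\le b\|z\|^2$ on a fixed subspace of dimension $m$. If $N\le m/100$, then with probability at least $0.99$ some interpolant has $\rho\le800\,bN/m$.*

**Lemma 4 (Recovery).** *Fix a realizable unit vector $w^*$. Each statement below holds with probability at least $0.999$, simultaneously for all interpolants $w$ with $\rho(w)\le\rho(w^*)$.*

*(a) Let $\mathcal T=\{z:\|z\|\le1,\ \rho(z)\le\rho(w^*)\}$. If $N$ exceeds an absolute constant times $\varepsilon^{-2}\operatorname{gw}(\mathcal T)^2$, then $\|w-w^*\|\le\varepsilon$.*

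*(b) Suppose $w^*$ has at most $k$ frequencies, and every $z$ with $\rho(z)\le\rho(w^*)$ is within $\eta$ of a real vector with at most $k$ frequencies. If $N\ge4k$, then $\|w-w^*\|\le4D^{5/2}\eta$. The event does not depend on $w^*$.*

*Remark.* Each of our lower bounds shows that some interpolant is strictly cheaper than every accurate predictor. A minimizer of squared loss plus weight decay has weight norm at most that of any interpolant. The lower bounds therefore also hold for every positive strength of weight decay.

## 3 Main technical tool: the spectrum of the wiring graph

**Definition 2 (Threshold rank).** Choose a uniform layer and a uniform ordered pair $(a,b)$ of its distinct taps, and put $h=a-b$. The walk $t\mapsto t+h$ on $G$ has eigenvalues $\lambda(\omega)=\mathbb E\cos\langle\omega,h\rangle$. Let
$$\operatorname{rk}(\delta)=\#\{\omega:|\lambda(\omega)|\ge\delta\}.$$

### 3.1 Threshold rank governs sample complexity

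**Theorem 5.** *For every $K$ there are $\kappa_1,\kappa_2,\kappa_3>0$ such that the following holds for all depths, widths and tap sets. Put*
$$r_-=\operatorname{rk}\big(\kappa_1(s^{-1/2}+\varepsilon)\big),\qquad r_+=\operatorname{rk}(\kappa_2/s^2).$$
*Then*
$$r_-\ \lesssim\ N^*(s,\varepsilon)\ \lesssim\ \varepsilon^{-2}s^2\,r_+\log(eD/r_+).\tag{2}$$
*If $L\ge\kappa_3s\log(D/\varepsilon)$, the upper bound improves to $N^*(s,\varepsilon)\lesssim s^2r_+$. At every depth,*
$$N^*(s,\varepsilon)\gtrsim D\exp\big(-\kappa_3L(1/s+\varepsilon^2)\big).\tag{3}$$

**Proof sketch.** No choice of filters amplifies most of the target frequencies by more than $e^{O(L(1/s+\varepsilon^2))}$. A Riesz product amplifies about $\operatorname{rk}(\delta)$ frequencies by $e^{L\delta^2/16}$. For $\delta$ a large multiple of $s^{-1/2}+\varepsilon$, memorizing on those frequencies is therefore cheaper than learning.

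Conversely, if $r_+$ is small, a Riesz product tuned to $\Omega$ amplifies the target by $e^{L/(128s)}$. A profile can amplify only $O(s^2r_+)$ frequencies by the square root of this amount. Every predictor as cheap as the target is then nearly sparse. Appendix A gives the full proof.

### 3.2 Implications of Theorem 5

**Corollary 6.** *Consider a sequence of architectures with bounded $K$ and $D\to\infty$. Then $N^*(s,\varepsilon)=O(1)$ for all fixed $s,\varepsilon$ if and only if $\operatorname{rk}(\delta)=O(1)$ for all fixed $\delta>0$. The same equivalence holds with $O(1)$ replaced on both sides by $(\log D)^{O(1)}$, by $D^{o(1)}$, or by $o(D)$.*

**Ordinary stacks.** Suppose each $T_\ell$ lies in a box of side $K$. If every coordinate of $\omega$ has modulus at most $q/(12K)$, then $|\langle\omega,h\rangle|\le\pi/3$ for every tap difference $h$. Hence $\operatorname{rk}(1/2)\gtrsim D$. Since $D$ samples determine $w^*$, we get $N^*(s,\varepsilon)=\Theta(D)$ for large $s$ and small $\varepsilon$. A stack of $3\times3$ kernels, however deep or wide, saves at most a constant factor over linear regression.

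**Dyadic dilations.** Let $G=\mathbb Z_{2^n}$ and $T_\ell=\{0,2^{\ell\bmod n}\}$, with $L$ a multiple of $n$. For $\delta\le1/2$, put $j=\lceil2\delta n\rceil$. The mean of $\lambda$ over the multiples of $2^j$ is $j/n\ge2\delta$, so $\lambda\ge\delta$ on at least a fraction $\delta$ of them. Thus $\operatorname{rk}(\delta)\ge\delta D^{1-2\delta}/2$, which gives the second row of the table.

### 3.3 An optimal network with two taps per layer

Say that nonzero dilations $d_1,\dots,d_L\in G$ are *$k$-isometric* if every $z\in\mathbb C^G$ with at most $k$ nonzero entries satisfies
$$\tfrac12\|z\|^2\le\frac1L\sum_\ell\Big|\sum_\omega z_\omega\chi_\omega(d_\ell)\Big|^2\le\tfrac32\|z\|^2.$$
By the restricted isometry theorem of Haviv and Regev (2017), $O(k\log^2k\log D)$ random dilations have this property with high probability when $k=o(D)$; see Appendix C. Repeating the list preserves the property.

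**Theorem 7.** *Let $T_\ell=\{0,d_\ell\}$ with $1000s$-isometric dilations and any widths, and let $N\ge4000s$. With probability at least $0.999$, for every unit target $w^*$ with at most $2s$ frequencies, every minimum-norm interpolant satisfies*
$$\|w-w^*\|\le4D^{5/2}e^{-L/(64s)}.$$

Hence $O(s)$ samples suffice at depth $O(s\log^2(2s)\log(D/\varepsilon))$. No method recovers all such targets from fewer than $2s$ samples, since a given spectrum supports a space of dimension $2s$. By (3), any unstrided network with bounded kernel size that learns to accuracy $\varepsilon\le s^{-1/2}$ from $O(s)$ samples has depth $\gtrsim s\log D$.

## 4 Networks with strides

Now let $G=\mathbb Z_D$. Layer $\ell$ has kernel size $K_\ell$ and stride $\sigma_\ell$. Its output has integer length $D_\ell=D_{\ell-1}/\sigma_\ell$, where $D_0=D$, and is given by
$$x_\ell[t]=\sum_{a=0}^{K_\ell-1}U_\ell[a]\,x_{\ell-1}[\sigma_\ell t+a],\qquad t\in\mathbb Z_{D_\ell}.$$
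We assume $1\le\sigma_\ell\le K_\ell$ and $2\le K_\ell<D_{\ell-1}$. Put $K=\max_\ell K_\ell$ and $M=D_L$. With $\tilde U_\ell(\theta)=\sum_aU_\ell[a]e^{2\pi ia\theta}$ and $\hat V$ the unitary transform on $\mathbb Z_M$, equation (1) becomes
$$\hat w(\omega)=\sqrt{M/D}\ \hat V(\omega)^\top\tilde U_L(\omega/D_{L-1})\cdots\tilde U_1(\omega/D_0).\tag{4}$$
The proofs for this section are in Appendix D.

### 4.1 A lower bound for all strides

**Theorem 8.** *For all depths, strides and widths, $N^*(s,\varepsilon)\gtrsim M/(sK)$. Moreover, let $B=\exp(\sqrt{\log D}/50)$. If $K\le B$ and $C_\ell\ge B^3$ for $1\le\ell\le L$, then*
$$N^*(s,\varepsilon)\gtrsim B/s.$$

Thus no arrangement of strides lets a wide network with small kernels learn even one sinusoid from polylogarithmically many samples.

### 4.2 The dyadic pyramid and the role of width

The *dyadic pyramid* has $D=2^n$, $L=n-1$ and $K_\ell=\sigma_\ell=2$.

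**Theorem 9.** *Fix $s$, let $\varepsilon\le1/(10\sqrt s)$, and let $n$ be large in terms of $s$. Put $\mu=\sqrt{n\log_2(2s)}$. If every hidden layer of the dyadic pyramid has at least $2^\mu$ channels, then*
$$4^{\mu}\ \lesssim\ N^*(s,\varepsilon)\ \lesssim\ \varepsilon^{-2}n^3\,4^{\mu}.$$
*If every hidden layer has exactly $2s$ channels, then $N^*(s,\varepsilon)\le8s^2n+1$.*

The exponent $\sqrt{\log D}$ in Theorem 8 is therefore sharp. The width invariance that Jagadeesan et al. (2022) proved for one unstrided layer also fails strongly here: adding channels increases the sample complexity superpolynomially.

## 5 Discussion

Depth, dilation and striding all enlarge the receptive field, but under weight-norm minimization they give sample complexities ranging from linear in $D$ to independent of $D$. For unstrided networks, one Fourier transform of the tap differences computes the quantity that separates these cases.

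Our results concern global minimizers, linear activations and isotropic Gaussian inputs. We do not show that gradient descent finds these minimizers. It also remains open to close the polynomial gap between the two thresholds in (2).

## A Proof of Theorem 5: threshold rank

Let $h$ be as in Definition 2. Let $h_1,\dots,h_L$ be independent, with $h_\ell$ the difference of a uniform ordered pair of distinct taps of layer $\ell$. We repeatedly use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

### A.1 How many frequencies can be amplified

Define the *energy* of a nonempty set $A$ of frequencies by
$$\mathcal E(A)=\mathbb E|\nu_A(h)|^2=|A|^{-2}\sum_{\omega,\omega'\in A}\lambda(\omega-\omega').$$
For each $\omega$, at most $\operatorname{rk}(\delta)$ choices of $\omega'$ have $\lambda(\omega-\omega')\ge\delta$. So $\mathcal E(A)\le\delta+\operatorname{rk}(\delta)/|A|$, and
$$\mathcal E(A)\ge2\delta\quad\Longrightarrow\quad|A|\le\operatorname{rk}(\delta)/\delta.\tag{5}$$

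**Lemma 10.** *If a profile satisfies $Q\ge e^{\gamma L}$ on a nonempty set $A$, with $\gamma>0$, then $\mathcal E(A)\ge\gamma^2/K^2$.*

*Proof.* We have $P_\ell(\omega)-1=\sum_{a\ne b}g_{ab}\chi_\omega(a-b)$, where $g_{ab}=\operatorname{tr}(U_\ell[a]^\top U_\ell[b])$ and $\sum g_{ab}^2\le1$. By $\log P\le P-1$ and Cauchy–Schwarz,
$$\operatorname{avg}_A\log P_\ell\le\Big(\sum_{a\ne b}|\nu_A(a-b)|^2\Big)^{1/2}\le K\big(\mathbb E|\nu_A(h_\ell)|^2\big)^{1/2}.$$
Averaging over $\ell$ and using concavity gives $\gamma\le K\sqrt{\mathcal E(A)}$. ∎

**Lemma 11.** *If $\delta\le1$ and $L\delta^2\ge8$, some Riesz product is at least $e^{L\delta^2/16}$ on a symmetric set of size at least $\operatorname{rk}(\delta)/4$.*

*Proof.* Choose $\zeta\in\{\pm1\}$ so that $\zeta\lambda\ge\delta$ at $\operatorname{rk}(\delta)/2$ or more frequencies. The variable $S(\omega)=L^{-1}\sum_\ell\cos\langle\omega,h_\ell\rangle$ has mean $\lambda(\omega)$ and variance at most $1/L$. By Chebyshev's inequality it is within $\delta/2$ of its mean with probability at least $1/2$.

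So for some choice of the $h_\ell$, the symmetric set $\{\zeta S\ge\delta/2\}$ has size at least $\operatorname{rk}(\delta)/4$. Take $\alpha_\ell=\zeta\delta/4$. On this set the logarithm of the product is at least $L(\delta^2/8-\delta^2/16)$. ∎

**Lemma 12.** *For $0<\delta\le1/4$, we have $\operatorname{rk}(\delta)/\delta\ge D\cdot12^{-K\lceil4\delta L\rceil}$.*

*Proof.* Cut the unit circle into twelve equal arcs. Classify each $\omega$ by the arcs containing $\chi_\omega(a)$, as $a$ ranges over the taps of the first $\lceil4\delta L\rceil$ layers. Some class $A$ has size at least $D\cdot12^{-K\lceil4\delta L\rceil}$.

For $\omega,\omega'\in A$ and $\ell$ among these layers, $\cos\langle\omega-\omega',h_\ell\rangle\ge\cos(\pi/3)$. Hence $|\nu_A(h_\ell)|^2\ge1/2$. The other layers contribute nonnegatively to the energy, so $\mathcal E(A)\ge2\delta$. Apply (5). ∎

### A.2 The lower bounds

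**Lemma 13.** *Put $\kappa=40K^6$. With probability at least $0.9$, every $w$ with $\|w-w^*\|\le\varepsilon$ has*
$$\rho(w)\ge\tfrac15\exp\big(-\kappa L(1/s+\varepsilon^2)\big).$$

*Proof.* Let $F_\ell=(T_\ell-T_\ell+T_\ell-T_\ell)\setminus\{0\}$ and $e_\ell^2=\sum_{u\in F_\ell}|\nu_\Omega(u)|^2$. For $u\ne0$, the number $\nu_\Omega(u)$ is an average of $s$ values in $[-1,1]$. They are sampled without replacement from a population whose mean has modulus at most $4/(D-4)$. So $\mathbb E|\nu_\Omega(u)|^2\le2/s$. By Markov's inequality, with probability at least $0.9$,
$$\sum_\ell e_\ell^2\le20K^4L/s.$$

Assume this event, and take a profile of $w$. Since $0\le P_\ell\le K$, Taylor's theorem gives
$$\log P_\ell\le\psi_\ell:=(P_\ell-1)-\frac{(P_\ell-1)^2}{2K^2}.$$
Also $|\psi_\ell|\le K$ and $|\psi_\ell|\le2|P_\ell-1|$.

Let $\beta^2=\operatorname{avg}_G(P_\ell-1)^2$, and expand $\psi_\ell$ in the functions $\omega\mapsto\chi_\omega(u)$. The constant term is $-\beta^2/(2K^2)$. The other coefficients are supported on $F_\ell$, and have Euclidean norm at most $2\beta$ by Parseval's identity. Therefore
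$$\operatorname{avg}_\Omega\psi_\ell\le-\beta^2/(2K^2)+2\beta e_\ell\le2K^2e_\ell^2.$$

Replacing $\Omega$ by the set $\Omega'$ of (T1) changes this average by at most $8K\varepsilon^2$. Summing over $\ell$ gives $\operatorname{avg}_{\Omega'}\log Q\le\kappa L(1/s+\varepsilon^2)$. By Lemma 2(a) and Jensen's inequality,
$$\rho(w)\ge\sum_{\omega\in\Omega'}\frac1{8sQ(\omega)}\ge\frac{|\Omega'|}{8s}\exp(-\operatorname{avg}_{\Omega'}\log Q).$$
Finally, $|\Omega'|/(8s)\ge0.24$. ∎

Put $\kappa_1=4\sqrt\kappa$ and $\delta=\kappa_1(s^{-1/2}+\varepsilon)$. On the event of Lemma 13, every accurate predictor has $\rho\ge e^{-L\delta^2/16}/5$.

Lemma 2(b) with $\alpha_\ell=0$ gives $\rho(z)\le\|z\|^2$ on all of $\mathbb R^G$. By Lemma 3, if $N<De^{-L\delta^2/16}/4000$, then with probability at least $0.89$ some interpolant is cheaper than every accurate predictor. This proves (3). It also proves the lower bound in (2) when $L\delta^2<8$, since $r_-\le D$.

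If $\delta>1$, then $r_-=0$. In the remaining case, Lemmas 11 and 2(b) give a subspace of dimension at least $r_-/4$ on which $\rho(z)\le e^{-L\delta^2/16}\|z\|^2$. The same comparison shows that learning fails for $N<r_-/16000$.

### A.3 The upper bounds

Now put
$$\gamma=\frac1{256s},\qquad \delta=\frac{\gamma^2}{2K^2}=\frac{\kappa_2}{s^2},\qquad k=\frac{r_+}{\delta}.$$
Since $\lambda(0)=1$, we have $k\ge2s$. If $k\ge12^{-K}D$, then $N^*\le D\lesssim s^2r_+$ and we are done. Otherwise Lemma 12 gives $L>1/(4\delta)>2048s^2$.

**Step 1. The target is cheap.** By (T2), except with probability $20s^2r_+/D<0.001$, all distinct $\omega,\omega'\in\Omega$ have $|\lambda(\omega-\omega')|<\delta$. Fix such an $\Omega$. The function $\nu=\nu_\Omega$ is real, and for $\omega\in\Omega$,
$$\mathbb E\big[\nu(h)\cos\langle\omega,h\rangle\big]=\frac1{2s}\sum_{\omega'\in\Omega}\lambda(\omega-\omega')\in\Big[\frac1{4s},\frac1s\Big].$$
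Averaging over $\omega$ gives $\mathbb E\nu(h)^2\le1/s$.

Take $\alpha_\ell=\nu(h_\ell)/8$. At $\omega\in\Omega$, the logarithm of the Riesz product is at least $\sum_\ell Y_\ell$, where
$$Y_\ell=\tfrac18\nu(h_\ell)\cos\langle\omega,h_\ell\rangle-\tfrac1{64}\nu(h_\ell)^2.$$
This sum has mean at least $L/(64s)$. Its variance is at most $L/(16s)$, because $|Y_\ell|\le|\nu(h_\ell)|/4$. It therefore falls below $L/(128s)$ with probability at most $1024s/L<1/(2s)$. Some choice of the $h_\ell$ works for all of $\Omega$, and Lemma 2(b) gives $\rho(w^*)\le e^{-2\gamma L}$.

**Step 2. Cheap predictors are nearly sparse.** Let $0<\rho(w)\le e^{-2\gamma L}$, let $Q$ be a profile of $w$, and let $A=\{Q\ge e^{\gamma L}\}$. This set is symmetric, and $|A|\le k$ by Lemma 10 and (5). Lemma 2(a) gives
$$\sum_{\omega\notin A}|\hat w(\omega)|^2\le e^{-\gamma L}.$$

**Step 3. Recovery.** In the real sine and cosine basis, the $k$-sparse vectors of norm at most one have squared Gaussian width $\lesssim k\log(eD/k)$. The set $\mathcal T$ of Lemma 4(a) thus satisfies
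$$\operatorname{gw}(\mathcal T)^2\lesssim k\log(eD/k)+De^{-\gamma L}.$$
Since $4\delta K\log12\le\gamma$, Lemma 12 gives $De^{-\gamma L}\le12^Kk$. Lemma 4(a) now yields the upper bound in (2).

If $L\ge\kappa_3s\log(D/\varepsilon)$ with $\kappa_3$ large, then $4D^{5/2}e^{-\gamma L/2}\le\varepsilon$. Lemma 4(b) then gives $N^*\le4k\lesssim s^2r_+$. ∎

## B Proofs for Section 2

**Proof of Lemma 2.** Part (a) follows from (1), submultiplicativity of the norm and Parseval's identity.

For (b), use one channel per layer. On two taps with difference $h_\ell$, place weights $\cos\phi_\ell$ and $\sin\phi_\ell$, where $\sin2\phi_\ell=\alpha_\ell$. Then $|\hat U_\ell(\omega)|^2=1+\alpha_\ell\cos\langle\omega,h_\ell\rangle$. Set $\hat V=\hat w/\prod_\ell\hat U_\ell$ on the spectrum of $w$, and $\hat V=0$ elsewhere. By conjugate symmetry $V$ is real, and $\|V\|^2\le\|w\|^2/b$. ∎

**Proof of Lemma 3.** The singular values of an $N\times m$ Gaussian matrix with $N\le m$ lie within $\sqrt N+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to the restriction of $X$ to the subspace, with $t=0.4\sqrt m\ge4$. Its least singular value is at least $\sqrt m/2$ with probability at least $0.999$.

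By Markov's inequality, $\|y\|^2\le200N$ with probability at least $0.995$. On both events, the subspace contains an interpolant $z$ with $\|z\|^2\le800N/m$. ∎

**Proof of Lemma 4.** (a) For a bounded set $\mathcal S$, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{z\in\mathcal S}\big|\|Xz\|-\sqrt N\|z\|\big|\lesssim\operatorname{gw}(\mathcal S).$$
Take $\mathcal S=\mathcal T-\mathcal T$. By Markov's inequality, with probability at least $0.999$ every $z\in\mathcal S\cap\ker X$ has norm at most $\varepsilon/2$. The vector $(w-w^*)/\max(1,\|w\|)$ lies in this set. Hence $\|w-w^*\|\le\frac\varepsilon2(1+\|w-w^*\|)$, which gives the claim.

(b) The argument is in the spirit of the analysis of $\ell_p$ recovery for small $p$ by Chartrand and Staneva (2008). If $4k\ge D$, the interpolant is almost surely unique. Otherwise keep $4k$ rows of $X$, and put $\tau=D^{-2}$. The operator norm of $X$ is at most $3\sqrt D$, except with probability $2e^{-D/2}$.

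The real unit vectors with at most $2k$ frequencies have a $\tau/(3\sqrt D)$-net of size at most $D^{2k}(9\sqrt D/\tau)^{2k}$. A fixed unit vector has $\|Xz\|\le2\tau$ with probability at most $(2\tau)^{4k}$. So, outside a further event of probability at most $(36/\sqrt D)^{2k}$, every real $z$ with at most $2k$ frequencies satisfies $\|Xz\|\ge\tau\|z\|$.

Write $w-w^*=z+e$ with such a $z$ and $\|e\|\le\eta$. Then $\tau\|z\|\le\|Xz\|=\|Xe\|\le3\sqrt D\,\eta$, and the bound follows. ∎

## C Remaining proofs for Section 3

**Proof of Corollary 6.** Given $\delta$, choose $s$ and $\varepsilon$ with $\kappa_1(s^{-1/2}+\varepsilon)\le\delta$. Then $\operatorname{rk}(\delta)\lesssim N^*(s,\varepsilon)$, which proves one direction in all four cases.

The upper bound in (2) proves the converse in the last three cases. If $\operatorname{rk}(\delta)=O(1)$ for every $\delta$, then Lemma 12 forces $L/\log D\to\infty$. The improved upper bound of Theorem 5 then applies. ∎

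**Random dilations are isometric.** Haviv and Regev (2017, Theorem 1.1) prove the following for a unitary $D\times D$ matrix with entries $O(D^{-1/2})$. For some $L_0=O(k\log^2k\log D)$, with high probability, $L_0$ independent uniform rows scaled by $\sqrt{D/L_0}$ preserve the squared norms of all $k$-sparse vectors within a factor $1\pm\frac14$.

Apply this to the Fourier matrix of $G$, and discard the draws with $d_\ell=0$. Except with probability $8k/D$, at most $L_0/(8k)$ draws are discarded. Each contributes at most $k\|z\|^2$ to the unnormalized sum. The average over the remaining draws therefore lies between $\frac58\|z\|^2$ and $\frac{10}7\|z\|^2$.

**Proof of Theorem 7.**

*Step 1. Every sparse target is cheap.* Let $\Omega$ be the spectrum of $w^*$, and let $F$ be the $L\times|\Omega|$ matrix $(\chi_\omega(d_\ell))$. Then $H=F^*F/L\succeq I/2$. Put $z=H^{-1}\mathbf 1$ and $\beta=\operatorname{Re}(Fz)$. We have
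$$|\beta_\ell|\le\|z\|_1\le4s,\qquad\frac1L\sum_\ell\beta_\ell^2\le\mathbf 1^\top H^{-1}\mathbf 1\le4s.$$
In the identity $F^*Fz/L=\mathbf 1$, average the entries at $\omega$ and $-\omega$ and take real parts. This gives $L^{-1}\sum_\ell\beta_\ell\cos\langle\omega,d_\ell\rangle=1$ on $\Omega$.

With $\alpha_\ell=\beta_\ell/(8s)$, the logarithm of the Riesz product is at least $L/(8s)-L/(16s)$ on $\Omega$. Hence $\rho(w^*)\le e^{-L/(16s)}$.

*Step 2. Few frequencies are amplified.* At any width, a profile has factors $P_\ell=1+\alpha_\ell\cos\langle\omega,d_\ell\rangle$ with $|\alpha_\ell|\le1$. Let $A$ be any set of $k=1000s$ frequencies. Put $a_\ell=\operatorname{Re}\nu_A(d_\ell)$ and $b_\ell=\operatorname{Re}\nu_A(2d_\ell)$.

Apply the isometry to the uniform distribution on $A$, and to its image under $\omega\mapsto2\omega$. These vectors have squared norms $1/k$ and at most $4/k$. So $\sum a_\ell^2\le3L/(2k)$ and $\sum b_\ell^2\le6L/k$.

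Since $\log(1+x)\le x-x^2/4$ on $[-1,1]$,
$$\operatorname{avg}_A\log P_\ell\le\alpha_\ell a_\ell-\alpha_\ell^2(1+b_\ell)/8.$$
If $b_\ell\ge-1/2$, the right side is at most $4a_\ell^2$. Otherwise the left side is at most $\log2\le4b_\ell^2$. Thus
$$\operatorname{avg}_A\log Q\le30L/k<L/(32s).$$
It follows that fewer than $k$ frequencies have $Q\ge e^{L/(32s)}$.

*Step 3. Recovery.* By Lemma 2(a), every $w$ with $\rho(w)\le\rho(w^*)$ is within $e^{-L/(64s)}$ of a real vector with at most $k$ frequencies. Apply Lemma 4(b). ∎

## D Proofs for Section 4: networks with strides

### D.1 Proof of Theorem 8

Put $\Gamma=(M/D)\prod_\ell K_\ell$ and $\Delta_\ell(\theta)=K_\ell^{-1}\big|\sum_{a<K_\ell}e^{2\pi ia\theta}\big|$.

**Step 1. Accurate predictors are expensive.** For a real filter $u$ of length $K_\ell$, Cauchy–Schwarz gives
$$|\tilde u(\theta)|^2\le\|u\|^2\max_\phi\sum_{a<K_\ell}\cos^2(2\pi a\theta-\phi)=\|u\|^2K_\ell\,\frac{1+\Delta_\ell(2\theta)}2.$$
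Apply this to each entry of each $\tilde U_\ell$ in (4). We obtain
$$|\hat w(\omega)|^2\le\rho(w)\,\Gamma e^{-L\xi(\omega)/2},\qquad\xi(\omega)=\frac1L\sum_\ell\big(1-\Delta_\ell(2\omega/D_{\ell-1})\big)\in[0,1].$$

The mean of $\Delta_\ell(2\omega/D_{\ell-1})^2$ over $\omega\in\mathbb Z_D$ is the fraction of tap pairs $(a,b)$ with $2(a-b)\equiv0\pmod{D_{\ell-1}}$. Since $D_{\ell-1}\ge3$, two consecutive values of $b$ cannot both qualify for the same $a$. The fraction is therefore at most $2/3$, and $\xi$ has mean at least $1-\sqrt{2/3}>0.18$.

Since $\xi(\omega)=0$ when $2\omega=0$, also $\mathbb E\operatorname{avg}_\Omega\xi>0.18$. So $\operatorname{avg}_\Omega\xi\ge0.1$ with probability at least $0.08$. On this event, the set $\Omega'$ of (T1) contains a frequency with $\xi\ge0.06$. Every accurate $w$ then satisfies
$$\rho(w)\ge\frac{e^{0.03L}}{8s\Gamma}.$$
By Lemma 3, we get $N^*\gtrsim m/s$ as soon as there is an $m$-dimensional subspace on which
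$$\rho(w)\le e^{0.03L}\|w\|^2/\Gamma.\tag{6}$$

**Step 2. Memorizing in the output layer.** A *box layer* uses one channel, with all weights equal to $K_\ell^{-1/2}$. It has norm one. Put $\eta=1/(40K)$. For $|\theta|\le\eta$, a box layer has
$$|\tilde U_\ell(\theta)|^2\ge K_\ell\cos^2(\pi/40)\ge K_\ell e^{-0.01}.$$
Use box layers everywhere, and let $V$ have spectrum in $\{|j|\le\eta M\}$. Summing the squared modulus of (4) over these frequencies gives $\|w\|^2\ge\Gamma e^{-0.01L}\|V\|^2$. So $V\mapsto w$ is injective, and (6) holds on a subspace of dimension at least $\eta M$.

This proves the first claim. It also proves the second when $M\ge\sqrt D$.

**Step 3. Memorizing in a window of scales.** Let $M<\sqrt D$. Cut the layers greedily into consecutive blocks whose strides multiply to a number in $[B^2,B^3]$, leaving a remainder with product below $B^2$. The number $J$ of blocks satisfies $B^{3J+2}\ge\sqrt D$, so $J\ge\log D/(12\log B)$.

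Let the shortest block consist of layers $a+1,\dots,b$, and put $Z=D_a/D_b$. Since $b-a\le L/J$ and $KZ\le B^4$,
$$(b-a)\log(KZ)\le48L\frac{\log^2B}{\log D}\le0.02L.\tag{7}$$

For $a<\ell<b$, let layer $\ell$ move positions into channels, so that channel $i$ of $x_\ell[t]$ is $x_a[(D_a/D_\ell)t+i]$ for $0\le i<D_a/D_\ell$. This is possible because $K_\ell\ge\sigma_\ell$ and $C_\ell\ge Z$. It uses at most $Z$ nonzero weights per layer, all equal to one.

Let layer $b$ output $\sum_{i<Z}z[i]\,x_a[Zt+i]$, where $z\in\mathbb R^{\mathbb Z_Z}$ has spectrum in $\{|j|\le\eta Z\}$. This layer has norm $\|z\|$. Use box layers outside the block, and let $V$ be constant with norm one. Then $w$ is linear in $z$, and $\rho(w)\le Z^{b-a}\|z\|^2$.

Consider $\omega=jD_b$ with $|j|\le\eta Z$. For $\ell\le a$ we have $|\omega/D_{\ell-1}|\le\eta$. For $\ell>b$ this ratio is an integer. Also $\hat V(\omega)=1$, and the block contributes the factor $\sqrt Z\,\hat z(j)$ to (4). Summing over $j$ gives
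$$\|w\|^2\ge\Gamma K^{-(b-a)}e^{-0.01L}\|z\|^2.$$
With (7), this proves (6) on a subspace of dimension at least $\eta Z\ge B/40$. ∎

### D.2 Proof of Theorem 9

Write $t=\sum_{j=1}^nt_j2^{j-1}$ in binary, and put $U_n[a]=V[a]^\top$. The pyramid computes the tensor train
$$w[t]=U_n[t_n]\cdots U_1[t_1].$$
Let $W_j$ be $w$ arranged as a matrix with columns $(t_1,\dots,t_j)$ and rows $(t_{j+1},\dots,t_n)$. Call $\max_j\operatorname{rank}W_j$ the *rank* of $w$, and write $\operatorname{sv}_i$ for the $i$-th largest singular value. We use three known facts. The first two come from the TT-SVD construction (Oseledets, 2011, Theorems 2.1–2.2).

* **(F1)** Every $w$ has a representation with $r_j=\operatorname{rank}W_j$ channels in layer $j$, in which $A_j=[\,U_j[0]\ \ U_j[1]\,]$ has orthonormal rows for $j<n$, and $\|U_n\|=\|w\|$. So $\rho(w)\le\|w\|^2\prod_{j<n}r_j$ whenever all $C_j\ge r_j$.
* **(F2)** Some $w'$ of rank at most $r$ satisfies $\|w-w'\|^2\le\sum_j\sum_{i>r}\operatorname{sv}_i(W_j)^2$.
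* **(F3)** Hölder's inequality for Schatten quasi-norms bounds the $2/J$ quasi-norm of a product of $J$ matrices by the product of their Frobenius norms. In particular, $i^J\operatorname{sv}_i(E_1\cdots E_J)^2\le\prod_u\|E_u\|^2$.

**Upper bound.** We first show that for every cut $j$ and integer $m\ge1$,
$$\sum_{i>2^m}\operatorname{sv}_i(W_j)^2\le\rho(w)\,2^{-m^2}.\tag{8}$$
The left side vanishes if $\min(j,n-j)\le m$. Otherwise, take optimal weights. Let $A_i$ be formed from them as in (F1), and let $A_i'$ be $U_i[0]$ stacked on $U_i[1]$. Up to the order of rows and columns,
$$W_j=\cdots(I_4\otimes A'_{j+3})(I_2\otimes A'_{j+2})\,A'_{j+1}\,A_j\,(I_2\otimes A_{j-1})(I_4\otimes A_{j-2})\cdots.$$
Apply (F3) to the $2m$ central factors. Their identity matrices multiply the product of squared norms by $2^{m(m-1)}$. Each outer factor has operator norm at most the corresponding $\|U_i\|$. Hence
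$$\operatorname{sv}_i(W_j)^2\le\rho(w)\,2^{m(m-1)}\,i^{-2m}.$$
Since $\sum_{i>2^m}i^{-2m}\le2^{m-2m^2}$, this proves (8).

Each $\chi_\omega$ factors across every cut, so $w^*$ has rank at most $2s$. By (F1), $\rho(w^*)\le(2s)^n\le2^{m_0^2}$, where $m_0=\lceil\mu\rceil$. By (8) and (F2), every $w$ in the set $\mathcal T$ of Lemma 4(a) has, for each $m\ge m_0$, an approximation $w_m$ of rank at most $2^m$ with
$$\|w-w_m\|^2\le n\,2^{m_0^2-m^2}.$$

Next we bound the Gaussian width of the vectors with rank at most $r$ and norm at most one, following Rauhut et al. (2017). By (F1), such a vector is a product $A_n(I_2\otimes A_{n-1})\cdots(I_{2^{n-1}}\otimes A_1)$. Each $A_j$ has at most $2r^2$ entries and operator norm at most one. Replacing each $A_j$ by a point of a $\theta/n$-net of the operator-norm ball moves the product by at most $\theta$. The covering number at scale $\theta\le1$ is thus at most $(3n/\theta)^{2nr^2}$. Dudley's inequality bounds the Gaussian width by $O(r\sqrt{n\log n})\lesssim rn$.

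Now write $w=w_{m_0}+\sum_{m\ge m_0}(w_{m+1}-w_m)$. The first term has norm at most $1+\sqrt n$, and the $m$-th difference has rank at most $2^{m+2}$. Therefore
$$\operatorname{gw}(\mathcal T)\lesssim n^{3/2}\sum_{m\ge m_0}2^m\,2^{(m_0^2-m^2)/2}\lesssim n^{3/2}2^{m_0}.$$
Lemma 4(a) gives the upper bound.

**Lower bound.** Put $p=\lceil\log_2n\rceil$. For $0\le\tau<2^{n-2p}$, define the $2^p\times2^p$ matrix
$$S_\tau[t'',t']=w[t'+2^p\tau+2^{n-p}t''],$$
and define $S_\tau^*$ from $w^*$ in the same way.

The matrix $S_\tau$ is a product of $n-2p+2$ matrices. The two outer factors collect the first and last $p$ weight tensors, and their norms are at most the products of the corresponding $\|U_j\|$. The inner factors are the matrices $U_j[t_j]$ selected by the digits of $\tau$. Applying (F3) and summing over $\tau$ gives
$$\rho(w)\ge(2s)^{n-2p+2}\sum_\tau\operatorname{sv}_{2s}(S_\tau)^2.\tag{9}$$

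Fourier inversion gives $S^*_\tau=E''\Lambda_\tau E'^\top$. Here $\Lambda_\tau$ is diagonal with $2s$ entries of modulus $2^p/\sqrt{2sD}$, and
$$E'[t,\omega]=2^{-p/2}\,\overline{\chi_\omega(t)},\qquad E''[t,\omega]=2^{-p/2}\,\overline{\chi_\omega(2^{n-p}t)}\qquad(0\le t<2^p,\ \omega\in\Omega).$$
These two matrices have unit columns. By (T2) and Parseval's identity, two distinct columns of either matrix have mean squared inner product at most $5\cdot2^{-p}$. For large $n$, with probability at least $0.9$, both matrices therefore have least singular value at least $0.9$. Then
$$\sum_\tau\operatorname{sv}_{2s}(S_\tau^*)^2\ge0.32/s.$$

Let $\|w-w^*\|\le1/(10\sqrt s)$. Weyl's inequality and the triangle inequality give
$$\sum_\tau\operatorname{sv}_{2s}(S_\tau)^2\ge(\sqrt{0.32}-0.1)^2/s\ge1/(5s).$$
By (9), $\rho(w)\ge\frac45(2s)^{n-2p}$.

Finally, put $m=\lfloor\sqrt{(n-2p)\log_2(2s)}\rfloor$, so that $\mu-2\le m\le\mu$ for large $n$. The vectors supported on $\{t<4^m\}$ form a space of dimension $4^m$. They have $r_j\le2^{\min(j,2m-j)}$ for $j<2m$, and $r_j\le1$ afterwards. By (F1), on this space
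$$\rho(z)\le2^{m^2}\|z\|^2\le(2s)^{n-2p}\|z\|^2.$$
Lemma 3 shows that learning fails for $N<4^m/1000$.

**Narrow pyramid.** With $2s$ channels the target is realizable by (F1), and the network has at most $8s^2n$ parameters. For each parameter vector with $w\ne w^*$, the equation $X(w-w^*)=0$ imposes $N$ independent linear conditions on $X$. The matrices $X$ that admit such an interpolant thus form a semialgebraic set of dimension at most $ND-N+8s^2n$. For $N>8s^2n$ this set has measure zero, so almost surely every interpolant equals $w^*$. ∎
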